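# One-Bit Distributed Mean Estimation with Identical Encoders and Unknown Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the mean of a location–scale family from one bit per user, when the variance is unknown and all, or almost all, of the $n$ users must run the same encoder. On a bounded parameter set, one encoder gives a mean squared error (MSE) of $O(1/n)$ if the variance is known, and two encoders do so if it is unknown. We show that the second encoder is necessary, and we find the exact cost of doing without it. For Gaussian samples with $\sigma_0\le\sigma\le\sigma_1$, if all but $m=o(n)$ users share an encoder, the minimax MSE is
$$
(1+o(1))\,\frac{\sigma_1^2}{K(\sigma_0^2/\sigma_1^2)}\cdot\frac1n\log\frac{n}{m+1},
$$
where $K\ge\pi/2$ is the complete elliptic integral of the first kind. The lower bound holds even if the other $m$ users reveal their samples. An optimal encoder is obtained by passing the clipping error of a dithered quantizer through an all-pass filter, which improves the MSE by the factor $K$. When only an upper bound on $\sigma$ is known, we also obtain the exact constant for the logistic, hyperbolic secant and all log-concave generalized Gaussian families. Our main tool is a sharp quantitative form of Dantzig's theorem on tests whose power does not depend on the variance.

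## 1 Introduction

Networks of low-power devices often have to estimate a common quantity from very short messages. It is convenient to give every device the same encoder. The devices then need no identifiers or individual configuration, and the server needs only the number of ones that were sent. For this reason, identical one-bit quantizers have been studied at length when the noise distribution is completely known (Venkitasubramaniam et al., 2007; Chen and Varshney, 2010; Kar et al., 2012).

Kumar and Vatedka (2026) study one-bit mean estimation when the scale of the noise is a nuisance parameter. They begin with a protocol for known variance, in which everyone uses one threshold. To handle an unknown variance, they split the users between two thresholds. This suggests a question: **if only the mean is wanted, is the second encoder needed, and how much is lost without it?**

Counting parameters does not answer it. A common encoder reveals a single function of $(\mu,\sigma)$, so it cannot identify both parameters. However, one can design the encoder so that this function hardly depends on $\sigma$. The problem is to determine how much sensitivity to $\mu$ must be given up in exchange.

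### 1.1 Contributions

We determine this trade-off, including the leading constant. A common encoder loses a factor of order $(\log n)^{2/\beta}$, where $\beta$ is the tail exponent of the density. If $m$ users may deviate from it, then $\log n$ is replaced by $\log(n/(m+1))$. In particular, the rate $1/n$ requires a positive fraction of the users to deviate.

The lower bound applies to arbitrary randomized encoders and arbitrary estimators. It is matched by a protocol with at most two encoders. The constant in both bounds is the derivative of one harmonic measure, which is how the elliptic integral arises.

## 2 Problem Setup and Summary of Results

### 2.1 Problem Setup

Let $f_X(x)=f(x/\alpha)/\alpha$ be one of the following unit-variance densities. In each case, $\log(1/f(x))\sim|x|^\beta$ as $|x|\to\infty$.

| Family | $f(x)$ | $\beta$ | $\alpha$ |
|---|---|---|---|
| Generalized Gaussian (GGD) | $e^{-\lvert x\rvert^\beta}/(2\Gamma(1+1/\beta))$ | any $\beta\ge1$ | $\sqrt{\Gamma(1/\beta)/\Gamma(3/\beta)}$ |
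| Logistic | $e^{-x}/(1+e^{-x})^2$ | $1$ | $\sqrt3/\pi$ |
| Hyperbolic secant | $1/(\pi\cosh x)$ | $1$ | $2/\pi$ |

The GGD is Gaussian for $\beta=2$ and Laplace for $\beta=1$. User $i$ holds $X_i$, where $X_1,\dots,X_n$ are i.i.d. with density $f_X((x-\mu)/\sigma)/\sigma$. The parameter lies in
$$
\Theta=\{(\mu,\sigma):\ |\mu|\le M,\ \sigma_0\le\sigma\le\sigma_1,\ \sigma>0\},
$$
where $M>0$ and $0\le\sigma_0<\sigma_1$ are fixed and known.

**Definition 2.1.** An *encoder* is a measurable function $q:\mathbb R\to[-1,1]$. A user running $q$ uses private randomness to send $Y_i\in\{-1,1\}$ with $\mathbb E[Y_i\mid X_i]=q(X_i)$. An *$(n,m)$-protocol* consists of one common encoder for the first $n-m$ users, arbitrary encoders for the other $m$ users, and an estimator $\hat\mu(Y_1,\dots,Y_n)$. All of these may depend on $n$, $m$, $f_X$ and $\Theta$. The minimax MSE is
$$
R_{n,m}=\inf_{(n,m)\text{-protocols}}\ \sup_{(\mu,\sigma)\in\Theta}\mathbb E(\hat\mu-\mu)^2 .
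$$

These protocols are non-adaptive. The case of identical encoders is $m=0$.

#### 2.1.1 Notation

Logarithms are natural. We write
$$
\epsilon=\sqrt{\frac{m+1}{n}},\qquad N=\log\frac1\epsilon,\qquad k=\Big(\frac{\sigma_0}{\sigma_1}\Big)^\beta,\qquad K(k)=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}} .
$$
The function $K$ is continuous and increasing on $[0,1)$, with $K(0)=\pi/2$. Unless stated otherwise, limits are taken as $\epsilon\to0$, uniformly in $(n,m)$. The positive constants $C,c$ may change from line to line, and never depend on $n$, $m$, the protocol or $(\mu,\sigma)$. The Laplace transform is $\mathcal LG(s)=\int_0^\infty G(y)e^{-sy}dy$.

### 2.2 Summary of Results

**Theorem 2.2.** *Suppose that either*

*(a) $f_X$ is Gaussian or Laplace and $\sigma_0>0$, or*

*(b) $f_X$ is any of the densities above and $\sigma_0=0$.*

*Then, as $n/(m+1)\to\infty$,*
$$
nR_{n,m}=(1+o(1))\,\alpha^2\sigma_1^2\left(\frac{1}{2K(k)}\log\frac n{m+1}\right)^{2/\beta}. \tag{1}
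$$
*For every other GGD with $\sigma_0>0$, the right side of (1) is a lower bound, and it is an upper bound when $K(k)$ is replaced by $\pi/2$.*

This follows from Theorems 3.4 and 4.1. The last assertion also uses that $R_{n,m}$ is monotone in $\Theta$. The leading term does not depend on $M$, so confining the mean to a short fixed interval does not reduce it.

**Normalization.** In Sections 3 and 4.1 and in the appendices, we divide the samples by $\alpha\sigma_1$ and rename the parameters. Thus $X=\mu+\sigma Z$, where $Z$ has density $f$, $|\mu|\le M$ and $k^{1/\beta}\le\sigma\le1$. In these units, (1) reads $nR_{n,m}\sim(N/K(k))^{2/\beta}$.

### 2.3 Related Work

The closest work is Kumar and Vatedka (2026), from which we take the model and the example families. They analyze a two-threshold protocol and a two-round adaptive protocol, building on the known-variance results of Kipnis and Duchi (2022). Two thresholds were used earlier for an unknown variance by Ribeiro and Giannakis (2006). Cai and Wei (2022) study the communication needed to adapt to a wide range of Gaussian variances. All of these works allow different encoders, so on a fixed $\Theta$ their lower bounds cannot exceed order $1/n$.

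The papers on identical quantizers cited in Section 1 optimize the Fisher information of the bit for a known noise distribution, and again obtain the rate $1/n$. The standard common encoder that needs no such knowledge is the uniformly dithered sign; see Abdalla and Chen (2026) for a recent analysis. We show that it has the optimal order in our problem, but not the optimal constant.

Lau and Scarlett (2026a,b) and Miao (2026) obtain order-optimal one-bit rates over nonparametric moment classes. A logarithmic penalty appears there for the finite-variance class. That penalty is caused by unknown heavy tails and persists under interaction. Ours occurs within a two-parameter Gaussian family and disappears with a second encoder.

A common encoder can be read as a randomized test, and the probability of sending a one is then its power function. Dantzig (1940) proved that no nontrivial fixed-sample test for a Gaussian mean has power independent of $\sigma$. Stein (1945) showed that a two-stage test can have this property. Theorem 4.3 is a quantitative version of Dantzig's result for one observation. Analytic continuation also underlies the proof by Kamath et al. (2023) that exactly unbiased Gaussian mean estimation is impossible under pure differential privacy.

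Our analytic tools are classical. Passing from a small Laplace transform to small local averages is the theme of Tauberian remainder theory (Korevaar, 2004). Our filters are near-extremal functions for Zolotarev's third problem, constructed in the usual way from an equilibrium measure (Saff and Totik, 1997).

## 3 Protocols with a Common Encoder

### 3.1 Two Simple Protocols

We first record what two encoders can do, using the empirical characteristic function. Recall that a real Lipschitz function on a subset of $\mathbb R^2$ extends to $\mathbb R^2$ with the same Lipschitz constant.

**Lemma 3.1.** *There is $\lambda>0$ such that the following holds on $\Theta$, with $\zeta=\mathbb E\cos\lambda X$ and $\zeta^*=\mathbb E\sin\lambda X$. The mean $\mu$ is a Lipschitz function of $(\zeta,\zeta^*)$, and $\sigma^2$ is a Lipschitz function of $(\mu,\zeta)$.*

*Proof.* We have $\zeta+i\zeta^*=e^{i\lambda\mu}\chi(\lambda^2\sigma^2)$, where $\chi(t)=\mathbb E\cos(\sqrt tZ)$. This function is $C^1$ on $[0,\infty)$, with $\chi(0)=1$ and $\chi'(0)<0$. Choose $\lambda$ so small that $\lambda M\le1/2$, $\zeta\ge1/2$, and $\chi'\le-c$ on $[0,\lambda^2]$. Then $\mu=\lambda^{-1}\arctan(\zeta^*/\zeta)$ and $\sigma^2=\lambda^{-2}\chi^{-1}(\zeta/\cos\lambda\mu)$. ∎

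Giving the encoders $\cos\lambda x$ and $\sin\lambda x$ to two groups of comparable size therefore yields
$$
R_{n,m}=O(1/n)\qquad\text{when } m=\Omega(n). \tag{2}
$$

For $m=0$, consider $Y_i=\operatorname{sign}(X_i-U_i)$ with $U_i$ uniform on $[-L,L]$. This is the encoder $\operatorname{clip}_L(x)/L$, where
$$
\operatorname{clip}_L(x)=x-\operatorname{sign}(x)(|x|-L)_+ .
$$
The estimator $\frac Ln\sum_iY_i$ has variance at most $L^2/n$ and bias at most $e^{-(1-o(1))L^\beta}$. A suitable $L$ with $L^\beta=(1+o(1))N$ gives $nR_{n,0}\le(1+o(1))N^{2/\beta}$. This is (1) with $K(k)$ replaced by $1$.

### 3.2 Filtered Dithering

We will clip at a lower level and cancel the resulting bias with a small oscillating correction. In the variable $y=x^\beta$, the bias behaves like the Laplace transform of the clipping error at $s=\sigma^{-\beta}$. We therefore want a filter that acts as a delay on slowly varying functions, but whose transfer function on $[1,1/k]$ is much smaller than that of the delay.

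**Lemma 3.2.** *Let $0\le k<1$ and $0<\kappa<K(k)$. There are $\eta>0$ and $a_1,\dots,a_d>0$ such that*
$$
B(s)=e^{-\eta s}\prod_{i=1}^d\frac{a_i-s}{a_i+s},\qquad \tau=\eta+\sum_{i=1}^d\frac2{a_i}
$$
*satisfy $|B(s)|\le e^{-\kappa\tau}$ on the following set:*

*(a) if $k>0$, a complex neighborhood of $[1,1/k]$;*

*(b) if $k=0$, the two rays $\{s_0+te^{\pm i\theta}:t\ge0\}$, for some $s_0\in(0,1)$ and $\theta\in(0,\pi/2)$.*

The proof is in Appendix A. Fix $\kappa$ and such a $B$. It is the Laplace transform of a finite signed measure $\nu$ on $[\eta,\infty)$, namely the convolution of the point mass $\delta_\eta$ with the measures $2a_ie^{-a_iy}\mathbf 1_{y>0}\,dy-\delta_0$. Set
$$
j=\Big\lceil\frac N{\kappa\tau}\Big\rceil,\qquad T=j\tau,\qquad L=T^{1/\beta},\qquad H(y)=\big((y+T)^{1/\beta}-L\big)\mathbf 1_{y\ge0}.
$$
The clipping error is $(|x|-L)_+=H(|x|^\beta-T)$. We replace the delay by $T$ in this expression with $j$ passes through the filter:
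$$
G=\nu^{*j}*H,\qquad \psi(x)=x-\operatorname{sign}(x)\,G(|x|^\beta),\qquad b(\mu,\sigma)=\mathbb E\psi(X)-\mu .
$$

**Proposition 3.3.** *In cases (a) and (b) of Theorem 2.2, for all small $\epsilon$,*
$$
\sup_x|\psi(x)-\operatorname{clip}_L(x)|\le CLN^{-2/3},\qquad \sup_\Theta\big(|\partial_\mu b|+|\partial_{\sigma^2}b|\big)\le C\epsilon .
$$

Appendix B contains the proof. Since $b(0,\sigma)=0$, we also have $|b|\le C\epsilon$. By Lemma 3.1, we can write $b(\mu,\sigma)=\tilde b(\mu,\zeta)$, where $\tilde b$ is $C\epsilon$-Lipschitz on $\mathbb R^2$. Let $A=\sup|\psi|$. The protocol is as follows.

- The first $n-m$ users run $q=\psi/A$. Let $\bar Y$ be the average of their bits.
- The other $m$ users run $\cos\lambda x$. Let $\hat\zeta$ be the average of their bits, with $\hat\zeta=0$ if $m=0$.
- The server outputs the solution of $\hat\mu+\tilde b(\hat\mu,\hat\zeta)=A\bar Y$, which exists and is unique once $C\epsilon<1$.

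**Theorem 3.4.** *In cases (a) and (b) of Theorem 2.2, $nR_{n,m}\le(1+o(1))(N/K(k))^{2/\beta}$.*

*Proof.* We have $A\,\mathbb E\bar Y=\mu+\tilde b(\mu,\zeta)$. Subtracting this from the server's equation gives
$$
(1-C\epsilon)|\hat\mu-\mu|\le A|\bar Y-\mathbb E\bar Y|+C\epsilon|\hat\zeta-\zeta| .
$$
Since $\mathbb E(\hat\zeta-\zeta)^2\le2/(m+1)$, the right side has $L^2$ norm at most $A/\sqrt{n-m}+C/\sqrt n$. Proposition 3.3 gives $A=(1+o(1))(N/\kappa)^{1/\beta}$. Hence $nR_{n,m}\le(1+o(1))(N/\kappa)^{2/\beta}$ for every $\kappa<K(k)$. ∎

## 4 Lower Bound and Consequences

### 4.1 Lower Bound for Protocols with a Common Encoder

**Theorem 4.1.** *Let $f_X$ be a GGD with any $\sigma_0\ge0$, or the logistic or hyperbolic secant density with $\sigma_0=0$. Then*
$$
nR_{n,m}\ge(1-o(1))\,(N/K(k))^{2/\beta}.
$$
*This remains true if the server is given the samples of the last $m$ users.*

We work in this stronger model. For the common encoder $q$, define
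$$
u(\mu,\sigma)=\mathbb E\,q(\mu+\sigma Z),\qquad v(\mu)=u(\mu,1).
$$
Since $f'$ has bounded variation, $v'$ is $C$-Lipschitz. The first step is to show that accuracy forces $u$ to be almost independent of $\sigma$.

**Lemma 4.2.** *Suppose that the MSE is at most $r^2$ on $\Theta$, where $0<r\le M/12$. Then, for $(\mu,\sigma)\in\Theta$ with $|\mu|\le M/2$,*
$$
|u(\mu,\sigma)-v(\mu)|\le Cr\sqrt{m+1}/\sigma .
$$

The main step is to show that such an encoder also has little sensitivity to $\mu$. Write
$$
p_s(x)=\frac{s^{1/\beta}}{2\Gamma(1+1/\beta)}\,e^{-s|x|^\beta}.
$$

**Theorem 4.3.** *Fix $\beta\ge1$, $k\in(0,1)$, $\kappa>K(k)$, $C_0>0$, and a compact interval $I$ of positive length. There are $c,\delta_0>0$ such that the following holds for $0<\delta<\delta_0$. Let $q$ be an encoder, and let $v:I\to[-1,1]$ have a $C_0$-Lipschitz derivative. If $|q*p_s-v|\le\delta$ on $I$ for every $s\in[1,1/k]$, then*
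$$
|v'|\le(1-|v|)\Big(\frac{\kappa}{\log(1/\delta)}\Big)^{1/\beta}+\delta^c\qquad\text{on } I .
$$

The logistic and hyperbolic secant families reduce to the Laplace family.

**Lemma 4.4.** *Let $f$ be the logistic or hyperbolic secant density, and fix an integer $J>7$. Suppose that $|u(\mu,\sigma)-v(\mu)|\le CN\epsilon/\sigma$ for $|\mu|\le M/2$ and $0<\sigma\le1$. Let $\rho$ be a fixed smooth probability density supported in $[-1,1]$. Put $h=\epsilon^{1/J}$, and let $\tilde q,\tilde v$ be the convolutions of $q,v$ with $\rho(\cdot/h)/h$. Then, with $\beta=1$ and for all small $\epsilon$,*
$$
|\tilde q*p_s(\mu)-\tilde v(\mu)|\le\epsilon^{1-7/J}\qquad\text{for } |\mu|\le M/4,\ s\ge1 .
$$

Theorem 4.3 is proved in Appendix C, and the two lemmas in Appendix D.

*Proof of Theorem 4.1.* We may assume that the worst-case MSE is at most $N^2/n$, since otherwise the bound already holds. Apply Lemma 4.2 with $r=N/\sqrt n\le N\epsilon$. This gives $|u(\mu,\sigma)-v(\mu)|\le CN\epsilon/\sigma$.

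Fix $\kappa>K(k)$. If $k>0$, put $k'=k$. Otherwise, choose $k'>0$ with $K(k')<\kappa$. Fix $\kappa'\in(K(k'),\kappa)$ and let $I=[-M/4,M/4]$. We claim that, for small $\epsilon$,
$$
|v'|\le(1-|v|)(\kappa/N)^{1/\beta}+\epsilon^c\qquad\text{on } I. \tag{3}
$$
For a GGD, $u(\cdot,\sigma)=q*p_s$ with $s=\sigma^{-\beta}$. So (3) follows from Theorem 4.3 with $k'$, $\kappa'$ and $\delta=CN\epsilon$. For the other two densities, take $J$ with $\kappa'<(1-7/J)\kappa$ and apply Theorem 4.3 to the pair $(\tilde q,\tilde v)$ of Lemma 4.4. Then (3) follows because $|\tilde v-v|+|\tilde v'-v'|\le C\epsilon^{1/J}$.

At $\sigma=1$, a bit from the common encoder has Fisher information $\mathcal I=v'^2/(1-v^2)$ about $\mu$. (If $|v|=1$ somewhere, then $q$ is constant almost everywhere and $\mathcal I=0$.) At points of $I$ where $1-|v|\ge\epsilon^c$, inequality (3) gives
$$
\sqrt{\mathcal I}\le(\kappa/N)^{1/\beta}+\epsilon^{c/2}.
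$$
At the remaining points, we use Hölder's inequality. For either sign,
$$
|v'(\mu)|=\Big|\int(1\pm q(\mu+z))f'(z)\,dz\Big|\le(1\pm v(\mu))^{3/4}\Big(2\int(f'/f)^4f\Big)^{1/4}.
$$
So at those points $\mathcal I\le C(1-|v|)^{1/2}\le C\epsilon^{c/2}$. Altogether, $\sup_I\mathcal I\le(1+o(1))(\kappa/N)^{2/\beta}$.

Fix a smooth prior density $g$ on $I$ that vanishes at the endpoints and has $\int g'^2/g<\infty$. The van Trees inequality (Gill and Levit, 1995) states that the Bayes MSE is at least $(\int\mathcal I_{\rm all}\,g+\int g'^2/g)^{-1}$, where $\mathcal I_{\rm all}$ is the Fisher information of all the observations. Each unquantized sample contributes a constant to $\mathcal I_{\rm all}$. The worst-case MSE is therefore at least
$$
\frac1{n\sup_I\mathcal I+C(m+1)}=\frac1{n(\sup_I\mathcal I+C\epsilon^2)}\ge\frac{1-o(1)}n\Big(\frac N\kappa\Big)^{2/\beta}.
$$
Since $\kappa>K(k)$ was arbitrary, the theorem follows. ∎

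### 4.2 Comparison with Other Protocols

We return to the original units. The table lists the coefficient of $\sigma_1^2(\log n)^{2/\beta}/n$ for identical encoders.

| Density | Dithering (Section 3.1) | Minimax, $\sigma_0=0$ | Minimax, $\sigma_0>0$ |
|---|---|---|---|
| Gaussian | $1$ | $2/\pi$ | $1/K(\sigma_0^2/\sigma_1^2)$ |
| Laplace | $1/8$ | $1/(2\pi^2)$ | $1/(8K(\sigma_0/\sigma_1)^2)$ |
| Logistic | $3/(4\pi^2)$ | $3/\pi^4$ | not determined |
| Hyperbolic secant | $1/\pi^2$ | $4/\pi^4$ | not determined |

Combining Theorem 4.1 with (2) tells us exactly when the parametric rate is available.

**Corollary 4.5.** *Under the hypotheses of Theorem 4.1, $R_{n,m_n}=O(1/n)$ if and only if $\liminf m_n/n>0$.*

**Remark 4.6 (The value of one broadcast).** In the adaptive protocol of Kumar and Vatedka, $m\sim2n/\log n$ users speak first. All the others then share one threshold, which is chosen from those messages. For Gaussian samples, the asymptotic variance is $\pi\sigma^2/(2n)$. With the same split but with the encoders fixed in advance, Theorem 2.2 gives a minimax MSE of $(1+o(1))\sigma_1^2\log\log n/(K(k)n)$.

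**Remark 4.7 (Dantzig's theorem).** Let $\sigma_0>0$, and consider a test based on one Gaussian observation. Suppose that, for each $|\mu|\le M$, its power varies by at most $\delta$ over $\sigma\in[\sigma_0,\sigma_1]$. By Theorem 4.3, the slope of its power in $\mu$ at $\sigma_1$ is at most
$$
\frac{1+o(1)}{\sigma_1}\sqrt{\frac{K(\sigma_0^2/\sigma_1^2)}{8\log(1/\delta)}}\qquad(\delta\to0).
$$
Proposition 3.3 shows that this is attained simultaneously for all $|\mu|\le M$.

## 5 Conclusion and Future Work

An unknown variance changes the rate of one-bit mean estimation when almost all users share an encoder. We found the new rate and its exact constant, and showed that a filtered version of dithering attains it.

Several cases remain open. For $\sigma_0>0$ and a GGD with $\beta\notin\{1,2\}$, our bounds differ by the factor $(2K(k)/\pi)^{2/\beta}$. For the logistic and hyperbolic secant densities with $\sigma_0>0$, we have only the upper bound inherited from $\sigma_0=0$. Our results are asymptotic, and we have not quantified the $o(1)$ terms. It would also be interesting to know whether $nR_{n,0}\to\infty$ for every log-concave density of unbounded support, since our proof relies on analyticity in the scale parameter.

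## Appendix A. Harmonic Measure and Proof of Lemma 3.2

### A.1 The harmonic measure of the set of scales

Let $0<k<1$ and $S=[1,1/k]$. Let $\omega_k$ be the bounded harmonic function on $\{\operatorname{Re}s>0\}\setminus S$ with boundary values $1$ on $S$ and $0$ on the imaginary axis and at infinity.

The Schwarz–Christoffel map
$$
F_k(s)=\int_0^s\frac{dt}{\sqrt{(1-t^2)(1-k^2t^2)}}
$$
sends the first quadrant onto a rectangle. The imaginary half-axis goes to the side $\operatorname{Re}F_k=0$, and $S$ goes to the side $\operatorname{Re}F_k=K(k)$. The intervals $(0,1)$ and $(1/k,\infty)$ go to the horizontal sides. Reflecting across these two intervals shows that $\omega_k=\operatorname{Re}F_k/K(k)$.

In the unit disc, $F_k$ is holomorphic, is purely imaginary on the imaginary axis, and satisfies $F_k'(s)=1+O(s^2)$ near $0$. Hence
$$
\omega_k(s)=\Big(\frac1{K(k)}+O(|s|^2)\Big)\operatorname{Re}s\qquad(s\to0,\ \operatorname{Re}s>0). \tag{4}
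$$
The formula also shows that $\omega_k(s)$ is jointly continuous in $(k,s)$ for $|s|<1$.

### A.2 Proof of Lemma 3.2

First let $k>0$. The function $\omega_k$ is continuous, is harmonic off $S$, and takes its maximum on $S$. It is therefore superharmonic in the right half-plane. It also vanishes on the boundary and at infinity. By the Riesz decomposition theorem (Ransford, 1995), it is the Green potential of a finite positive measure $\Lambda$ on $S$:
$$
\omega_k(s)=\int_S\log\Big|\frac{a+s}{a-s}\Big|\,d\Lambda(a).
$$
Differentiating at $s=0$ and using (4) gives $\int(2/a)\,d\Lambda(a)=1/K(k)$.

Choose $a_1,\dots,a_d\in S$ so that $\Lambda_d=\frac{\Lambda(S)}d\sum_i\delta_{a_i}$ converges weakly to $\Lambda$ as $d\to\infty$. The kernel above is nonnegative and lower semicontinuous on $S\times S$. So, whenever $s_d\to s$ in $S$,
$$
\liminf_{d\to\infty}\int\log\Big|\frac{a+s_d}{a-s_d}\Big|\,d\Lambda_d(a)\ge\omega_k(s)=1 .
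$$
Write $B_0(s)=\prod_i\frac{a_i-s}{a_i+s}$ and $\tau_0=\sum_i2/a_i$. By compactness of $S$,
$$
\liminf_{d\to\infty}\ \frac1{\tau_0}\min_S\log\frac1{|B_0|}\ge K(k).
$$
Thus, for every $\kappa_1<K(k)$, some finite product satisfies
$$
\max_S|B_0|\le e^{-\kappa_1\tau_0}. \tag{5}
$$

For (a), take $\kappa_1\in(\kappa,K(k))$, and take $\eta$ so small that $\kappa(\tau_0+\eta)<\kappa_1\tau_0$. Then $|B|<e^{-\kappa\tau}$ on $S$, and hence on a neighborhood of $S$.

For (b), take $\kappa_1\in(\kappa,\pi/2)$, and take $k'\in(0,1)$ with $\kappa(1+k'\kappa_1)<\kappa_1$. Use (5) on $[1,1/k']$ and put $\eta=k'\kappa_1\tau_0$. Since $|B_0|\le1$ in the right half-plane, we have
$$
|B|\le e^{-\kappa_1\tau_0}<e^{-\kappa\tau}
$$
both on $[1,1/k']$ and on $\{\operatorname{Re}s\ge1/k'\}$. The bound $e^{-\kappa\tau}$ persists on a neighborhood of $[1,1/k']$. This neighborhood and the half-plane together contain the two rays, provided that $s_0$ is close to $1$ and $\theta$ is small. ∎

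## Appendix B. Proof of Proposition 3.3

### B.1 Distance from the clipping function

The derivative $H'$ jumps by $L/(\beta T)$ at $0$, and is nonnegative and nonincreasing afterwards. Its total variation is thus at most $2L/T$. Integrating by parts twice,
$$
|\mathcal LH(s)|\le\frac{2L}{T|s|^2}\le\frac2{|s|^2}\qquad(\operatorname{Re}s>0,\ T\ge1). \tag{6}
$$
Near zero, $\log B(s)=-\tau s+O(s^3)$. Both $B(s)$ and $e^{-\tau s}$ have modulus at most $1$ in the right half-plane. Hence $|B(s)^j-e^{-Ts}|\le\min(2,Cj|s|^3)$ there.

The continuous function $G(y)-H(y-T)$ has Laplace transform $(B^j-e^{-Ts})\mathcal LH$. Invert it on a vertical line, and let that line tend to the imaginary axis. By dominated convergence,
$$
|G(y)-H(y-T)|\le\frac{L}{\pi T}\int_{\mathbb R}\frac{\min(2,Cj|\xi|^3)}{\xi^2}\,d\xi\le\frac{CLj^{1/3}}T .
$$
Both $j$ and $T$ are of order $N$, so the first assertion follows.

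For the second assertion, write $f_\sigma(x)=f(x/\sigma)/\sigma$. By symmetry,
$$
b(\mu,\sigma)=-\int_0^\infty G(x^\beta)\,[f_\sigma(x-\mu)-f_\sigma(x+\mu)]\,dx. \tag{7}
$$
The function $G$ vanishes for $y\le j\eta$ and grows at most linearly. Also, $\mathcal LG=B^j\mathcal LH$ and $e^{-\kappa\tau j}\le\epsilon$.

### B.2 The bias in case (a)

Put $s=\sigma^{-\beta}\in S=[1,1/k]$. By Lemma 3.2(a) and (6), $|\mathcal LG|\le C\epsilon$ on a fixed neighborhood of $S$. Cauchy's estimates give
$$
|(\mathcal LG)^{(l)}(s)|\le\epsilon\,C^{l+1}\,l!\qquad(s\in S,\ l\ge0). \tag{8}
$$
For the Laplace density, once $j\eta\ge M$, equation (7) becomes
$$
b=-s\sinh(s\mu)\,\mathcal LG(s).
$$
For the Gaussian density, substitute $y=x^2$ and expand $\sinh(2s\mu\sqrt y)/\sqrt y$ in powers of $y$. This gives
$$
b=-\sqrt{s/\pi}\;e^{-s\mu^2}\sum_{l\ge0}\frac{(2s\mu)^{2l+1}}{(2l+1)!}\,(-1)^l(\mathcal LG)^{(l)}(s).
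$$
By (8), this series and its termwise first derivatives in $\mu$ and $s$ converge uniformly and are $O(\epsilon)$. The same bounds hold for the Laplace expression. Since $ds/d(\sigma^2)$ is bounded on $\Theta$, the assertion follows.

### B.3 The bias in case (b)

We represent the shifted density by exponentials along the two rays, in the manner of Pólya's representation of functions of exponential type (Boas, 1954).

Let $\partial$ denote $\partial_\mu$ or $\partial_{\sigma^2}$. By (7), it suffices to prove $|\int Gg|\le C\epsilon$ for
$$
g(y)=\beta^{-1}y^{1/\beta-1}\,\partial\big[f_\sigma(y^{1/\beta}\pm\mu)\big].
$$
Take $s_0,\theta$ from Lemma 3.2(b), and fix $s_0<s_2<s_1<1$. For a large constant $y_0$, consider the wedge
$$
\mathcal W=\{y_0+te^{i\varphi}:\ t\ge0,\ |\varphi|\le\pi/2-\theta\}.
$$
On $\mathcal W$ we have $\operatorname{Re}w\ge|w|\sin\theta$ and $(w^{1/\beta}\pm\mu)^\beta=w(1+O(y_0^{-1/\beta}))$. We can therefore fix $y_0$ so that
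$$
\operatorname{Re}\big[(w^{1/\beta}\pm\mu)^\beta\big]\ge s_1\operatorname{Re}w\ge1\qquad(w\in\mathcal W,\ |\mu|\le M).
$$
Each of our densities continues analytically from $(0,\infty)$ to the sector $|\arg z|<\pi/(2\beta)$. Where $\operatorname{Re}z^\beta\ge1$, the continuation satisfies $|f(z)|+|f'(z)|\le C|z|^{\beta-1}e^{-\operatorname{Re}z^\beta}$. So $g$ is holomorphic on $\mathcal W$ and, uniformly over $\Theta$,
$$
|g(w)|\le C(|w|/\sigma)^Ce^{-s_1\operatorname{Re}w/\sigma^\beta}\le Ce^{-s_2\operatorname{Re}w}.
$$
Cauchy's formula for $g(w)e^{s_0w}$ now gives, for real $y>y_0$,
$$
g(y)=\frac1{2\pi i}\int_{\partial\mathcal W}g(w)e^{s_0w}\,\frac{e^{-s_0y}}{w-y}\,dw,\qquad\text{with}\quad\int_{\partial\mathcal W}|g(w)e^{s_0w}|\,|dw|\le C. \tag{9}
$$

Let $j_0=\lceil(y_0+1)/\eta\rceil$. For small $\epsilon$ we have $j\ge j_0$, so $G$ vanishes for $y\le y_0+1$. This justifies the exchanges of integrals below. If $w$ is on the upper edge of $\mathcal W$, then $\operatorname{Re}(e^{i\theta}w)=y_0\cos\theta$, and
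$$
\frac1{y-w}=e^{i\theta}\int_0^\infty e^{-te^{i\theta}(y-w)}\,dt .
$$
Consequently,
$$
\Big|\int G(y)\frac{e^{-s_0y}}{y-w}\,dy\Big|\le\int_0^\infty|\mathcal LG(s_0+te^{i\theta})|\,e^{ty_0\cos\theta}\,dt. \tag{10}
$$
Bound $j-j_0$ of the factors of $B^j$ by $e^{-\kappa\tau}$, and the other $j_0$ by $e^{-\eta\operatorname{Re}s}$. Together with (6), this gives
$$
|\mathcal LG(s_0+te^{i\theta})|\le C\epsilon\,e^{-(y_0+1)t\cos\theta}.
$$
So (10) is at most $C\epsilon$. The lower edge is treated in the same way, using the lower ray. Integrating (9) against $G$ yields $|\int Gg|\le C\epsilon$. ∎

## Appendix C. Proof of Theorem 4.3

We show that the response of $q$ stays close to $v$ when the noise is replaced by nearly uniform noise on a long interval. The slope of that response is easy to bound.

Put $D=\log(1/\delta)$ and $S=[1,1/k]$. Fix $z,z'$ with $1/\kappa<z<z'<1/K(k)$. In this appendix, $T=zD$ and $L=T^{1/\beta}$, and limits are taken as $\delta\to0$.

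### C.1 Continuation to complex scales

For $\mu\in I$, let
$$
\Delta(s)=\int[q(\mu+x)-v(\mu)]\,e^{-s|x|^\beta}dx .
$$
This function is holomorphic for $\operatorname{Re}s>0$. It is bounded by a constant $C_\eta\ge2$ on $\operatorname{Re}s\ge\eta>0$, and by $2\delta$ on $S$.

Let $\omega^\eta$ be the harmonic measure of $S$ in $\{\operatorname{Re}s>\eta\}\setminus S$. The two-constants theorem (Ransford, 1995) bounds $|\Delta|$ by $(2\delta)^{\omega^\eta}C_\eta^{1-\omega^\eta}$. Thus
$$
|\Delta(s)|\le C_\eta\,e^{-D\omega^\eta(s)}. \tag{11}
$$
An affine change of variable gives $\omega^\eta(s)=\omega_{k_\eta}\big(\frac{s-\eta}{1-\eta}\big)$, where $k_\eta=\frac{1-\eta}{1/k-\eta}$.

By (4), we can choose $\xi_0\in(0,1/2)$, and then $x_0\in(0,1/2)$, so that
$$
\omega_k(x_0+i\xi)>z'x_0\ \text{ for }|\xi|\le\xi_0,\qquad x_0\le z'-z,\qquad \frac{x_0^2}2+zx_0\le\frac{\xi_0^2}8 .
$$
By the continuity noted after (4), we can fix $\eta\in(0,x_0)$ so that the first inequality also holds for $\omega^\eta$.

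On the line $s=x_0+i\xi$, inequality (11) shows that $|\Delta(s)e^{Ds^2/2+Ts}|$ is at most $Ce^{-Dx_0^2/2}$ for $|\xi|\le\xi_0$. For $|\xi|>\xi_0$, it is at most $Ce^{-3D\xi^2/8}$. Therefore
$$
\int_{\mathbb R}\big|\Delta(s)\,e^{Ds^2/2+Ts}\big|\,d\xi\le Ce^{-cD}. \tag{12}
$$

### C.2 Two averaging identities

Let $\Phi$ be the standard normal cdf, and define
$$
W(x)=\Phi\Big(\frac{T-|x|^\beta}{\sqrt D}\Big),\qquad V(x)=\frac1{\sqrt D}\,\Phi'\Big(\frac{T-|x|^\beta}{\sqrt D}\Big).
$$
The function $W$ is a smoothed indicator of $[-L,L]$, and $V$ is concentrated near $\pm L$. Gaussian Fourier inversion on the same line gives
$$
V(x)=\frac1{2\pi}\int e^{Ds^2/2+Ts}\,e^{-s|x|^\beta}d\xi,\qquad W(x)=\frac1{2\pi}\int e^{Ds^2/2+Ts}\,e^{-s|x|^\beta}\frac{d\xi}s .
$$
By Fubini's theorem and (12),
$$
\Big|\int[q(\mu+x)-v(\mu)]\,U(x)\,dx\Big|\le Ce^{-cD}\qquad(\mu\in I,\ U\in\{V,W\}). \tag{13}
$$
Substituting $y=|x|^\beta$ and using $\sqrt D=o(T)$, we also find
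$$
\|W\|_1=(2+o(1))L,\qquad \beta L^{\beta-1}\|V\|_1=2+o(1). \tag{14}
$$

### C.3 Bounding the slope

Let $\bar v=q*W/\|W\|_1$. By (13), $|\bar v-v|\le Ce^{-cD}$ on $I$.

We have $|W'(x)|=\beta|x|^{\beta-1}V(x)$. This is bounded by $CD$. It is unimodal on each half-line, because it is log-concave as a function of $|x|^\beta$. Hence $W'$ has total variation at most $CD$, and $\bar v'-v'$ is $CD$-Lipschitz. A difference quotient with a small step $h$ inside $I$ gives
$$
|\bar v'-v'|\le Ce^{-cD}/h+CDh .
$$
Taking $h=e^{-cD/2}$ and then decreasing $c$, we obtain
$$
|\bar v'-v'|\le Ce^{-cD}\qquad\text{on } I. \tag{15}
$$

Fix $\gamma>0$. Where $|x|^\beta\le(1+\gamma)T$, we have $|W'|\le(1+\gamma)\beta L^{\beta-1}V$. The integral of $|W'|$ over the rest of the line is $2\Phi(-\gamma z\sqrt D)\le Ce^{-cD}$. Since $\int W'=0$ and $1\pm q\ge0$, for either sign,
$$
\begin{aligned}
\|W\|_1\,|\bar v'(\mu)|&\le\int(1\pm q(\mu+x))\,|W'(x)|\,dx\\
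&\le(1+\gamma)\beta L^{\beta-1}\int(1\pm q(\mu+x))\,V(x)\,dx+Ce^{-cD}\\
&\le(1+\gamma)(2+o(1))(1\pm v(\mu))+Ce^{-cD}.
\end{aligned}
$$
The last step uses (13) and (14). Combining this with (14) and (15),
$$
|v'|\le(1+\gamma+o(1))\,\frac{1-|v|}{(zD)^{1/\beta}}+Ce^{-cD}.
$$
Choose $\gamma$ so that $1+\gamma<(\kappa z)^{1/\beta}$, and decrease $c$ to absorb the constant. ∎

## Appendix D. Proofs of Lemmas 4.2 and 4.4

### D.1 Proof of Lemma 4.2

Let $f_{\mu,\sigma}$ be the density of $X$. The Fisher informations of $f$ for location and scale are finite, so
$$
\big\|\sqrt{f_{\mu',\sigma'}}-\sqrt{f_{\mu'',\sigma''}}\big\|_2\le C\Big(\frac{|\mu'-\mu''|}{\sigma'}+\Big|\log\frac{\sigma'}{\sigma''}\Big|\Big).
$$
The total variation distance between the $m$-fold products is at most $\sqrt m$ times the left side. Put $\ell=c_0/\sqrt{m+1}$, where $c_0\in(0,1)$ is a small constant. That distance is then at most $1/2$ whenever
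$$
|\mu'-\mu''|\le\ell\sigma',\qquad|\log(\sigma'/\sigma'')|\le\ell. \tag{16}
$$
If also $u(\mu',\sigma')=u(\mu'',\sigma'')$, the first $n-m$ bits have the same law under both parameters. The two laws of the server's data are then within total variation distance $1/2$.

On the other hand, Chebyshev's inequality gives $\mathbb P(|\hat\mu-\mu|\ge3r)\le1/9$ throughout $\Theta$. So the two laws are at distance at least $7/9$ when $|\mu'-\mu''|\ge6r$. We conclude that, for points of $\Theta$,
$$
\text{(16) and }|\mu'-\mu''|\ge6r\quad\Longrightarrow\quad u(\mu',\sigma')\ne u(\mu'',\sigma''). \tag{17}
$$

Fix $(\mu,\sigma)$ as in the lemma. If $12r>\ell\sigma$, the claim follows from $|u-v|\le2$. Otherwise, cover $[\sigma,1]$ by the nonempty intervals among
$$
\Sigma_i=[\sigma e^{i\ell},\sigma e^{(i+1)\ell}]\cap[\sigma,1],\qquad i\ge0 .
$$
Any two points of $[\mu-6r,\mu+6r]\times\Sigma_i$ satisfy (16).

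Let $Q_-,Q_0,Q_+$ be the images under $u$ of $\{\mu-6r\}\times\Sigma_i$, $\{\mu\}\times\Sigma_i$ and $\{\mu+6r\}\times\Sigma_i$. By continuity and (17), they are pairwise disjoint intervals. The image of $[\mu-6r,\mu]\times\Sigma_i$ is an interval that contains $Q_-$ and $Q_0$, and by (17) it misses $Q_+$. So $Q_+$ is not the middle one of the three. In the same way, $Q_-$ is not.

Thus $Q_0$ lies between $Q_-$ and $Q_+$. Its length is at most
$$
|u(\mu+6r,\sigma e^{i\ell})-u(\mu-6r,\sigma e^{i\ell})|\le\frac{12r\|f'\|_1}{\sigma e^{i\ell}} .
$$
Summing over $i$ gives $|u(\mu,\sigma)-u(\mu,1)|\le Cr/(\ell\sigma)$, as required. ∎

### D.2 Proof of Lemma 4.4

Fix $|\mu|\le M/4$, and let
$$
e(\sigma)=\mathbb E\,\tilde q(\mu+\sigma Z)-\tilde v(\mu),\qquad 0\le\sigma\le1 .
$$
Convolutions commute, so $|e(\sigma)|\le CN\epsilon/\sigma$ for $\sigma>0$, once $h\le M/4$.

**Small scales.** We have $\|\tilde q^{(J)}\|_\infty\le Ch^{-J}$. By Taylor's theorem and the symmetry of $Z$,
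$$
e(\sigma)=P(\sigma)+O((\sigma/h)^J),
$$
where $P$ is an even polynomial of degree less than $J$. Put $t=h^2$. On $[0,t]$, the remainder is at most $C\epsilon(\sigma/t)^2$. Hence $|P|\le CN\epsilon/t$ on $[t/2,t]$.

All norms on the polynomials of degree less than $J$ are equivalent. So every coefficient of $x\mapsto P(tx)$ is at most $CN\epsilon/t$ in absolute value. It follows that
$$
|e(0)|\le CN\epsilon/t,\qquad|e(\sigma)-e(0)|\le CN\epsilon\,t^{-3}\sigma^2 \tag{18}
$$
for $\sigma\le t$. The second bound also holds for $t\le\sigma\le1$, because $|e(\sigma)|\le CN\epsilon/t$ there.

**Dirichlet inversion.** For $x>0$, we have $f(x)=\sum_{l\ge1}\gamma_le^{-lx}$. Here $\gamma_l=(-1)^{l-1}l$ for the logistic density, and $\gamma_l=\frac2\pi\sin(l\pi/2)$ for the hyperbolic secant. The corresponding Dirichlet series $\sum_l\gamma_ll^{-z}$ have the Euler products
$$
(1-2^{2-z})\prod_{p\text{ prime}}(1-p^{1-z})^{-1}\qquad\text{and}\qquad\frac2\pi\prod_{p\text{ prime}}\big(1-\sin(p\pi/2)\,p^{-z}\big)^{-1}.
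$$
In both cases, the reciprocal is a Dirichlet series $\sum_l\gamma_l^*l^{-z}$ with $\sum_l|\gamma^*_l|\,l^{-3}<\infty$. Rearranging an absolutely convergent double series gives
$$
e^{-x}=\sum_{l\ge1}\gamma_l^*f(lx)\qquad(x>0).
$$

Let $w(x)=\tilde q(\mu+x)+\tilde q(\mu-x)-2\tilde q(\mu)$. Then $e(\sigma)-e(0)=\int_0^\infty w(x)f(x/\sigma)\,dx/\sigma$. For $s\ge1$,
$$
\tilde q*p_s(\mu)-\tilde q(\mu)=\frac s2\int_0^\infty w(x)e^{-sx}dx=\frac12\sum_{l\ge1}\frac{\gamma^*_l}l\Big[e\Big(\frac1{ls}\Big)-e(0)\Big].
$$
The sum and the integral can be exchanged because $|w(x)|\le Ch^{-2}x^2$ and $\sum_l|\gamma_l^*|\,l^{-3}<\infty$.

By (18), the right side is at most $CN\epsilon\,t^{-3}$ in absolute value. Since $e(0)=\tilde q(\mu)-\tilde v(\mu)$, we conclude that
$$
|\tilde q*p_s(\mu)-\tilde v(\mu)|\le CN\epsilon^{1-6/J}\le\epsilon^{1-7/J}
$$
for all small $\epsilon$. ∎
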